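# The Cost of Polarity in Branch and Bound for Linear Two-Level Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear two-level program whose leader acts on the follower through a matrix of rank $r$ can be solved by subdividing either the space of the $r$ linking variables or the polar space of Tuy, Migdalas and Värbrand. We ask how much this choice can matter. Let $r$ be fixed, the linear relaxation bounded and the follower's value function finite. If a branch and bound tree with $N$ nodes and bounded branching proves a lower bound in one space, then a covering by $O(N^{\lceil r/3\rceil+\varepsilon})$ simplices proves it in the other. The exponent $\lceil r/3\rceil$ is best possible, in both directions. In particular, from rank four on, every subdivision rule in either space can be beaten by a polynomial factor in the other.

**Key words.** Linear two-level program, polarity, conjugate functions, branch and bound, conical subdivision, random sampling.

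## 1. Introduction

In a linear two-level program a leader minimizes a linear cost, knowing that a follower will respond by solving a linear program. The problem is NP-complete even with one leader variable, as Sugishita and Carvalho [11] showed. Its dependence on the dimensions of the follower's problem has been classified by Buchheim and Duer [2].

One family of solution methods replaces the follower's optimality by a reverse convex constraint. Tuy, Migdalas and Värbrand [15] treated this constraint by polyhedral annexation, and Tuy and Ghannadan [14] by branch and bound. In [16], the starting point of this paper, the problem is first dualized in the sense of Thach [12]. The resulting quasiconcave minimization problem over a polar polytope is then solved by conical subdivision.

Dualization preserves the optimal value, and we have not found an analysis of its effect on the size of the search. The nearest result is due to Arya and Mount [1]. For nested convex bodies, they show that covering numbers by Hilbert balls of bounded radius change under polarity by at most a factor depending on the dimension. The simplices of branch and bound turn out to behave differently.

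We consider the problem

$$
[\mathbf P]\qquad \min_{x\ge0}\ c_1^Tx+d_1^Ty\quad\text{s.t.}\quad A_1x+B_1y\le g_1,\quad y\text{ solves }\mathbf R(x),
$$

$$
[\mathbf R(x)]\qquad \min_{y\ge0}\ d_2^Ty\quad\text{s.t.}\quad A_2x+B_2y\le g_2 .
$$

Write $u=(x,y)$ and $c=(c_1,d_1)$, and let $D$ be the polyhedron defined by all the linear constraints. As in [16], we assume that $D$ is nonempty and bounded, that $d_2\ne0$, and that $\mathbf R(x)$ has a finite optimal value for every $x$. The number $r=\operatorname{rank}A_2\ge1$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it.

The table summarizes our results. Each row starts from a proof of a lower bound for (**P**) in one of the two spaces.

| Proof of size $N$ in one space | Proof in the other space | Reference |
|---|---|---|
| face-to-face triangulation of a simplex | covering of size $O(N)$ | Proposition 3 |
| tree with bounded branching | covering of size $O(N^{\lceil r/3\rceil+\varepsilon})$ | Theorem 1 |
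| arbitrary covering | tree of size $O(N^{\lceil r/2\rceil+\varepsilon})$ | Proposition 4 |

The last row is what the upper bound theorem and standard sampling give. Our main result is the middle row, together with Theorem 2, which shows that its exponent is exact. The examples have polynomial encoding length but exponentially large coefficients. All the results concern the sizes of proofs; we do not give a rule for finding the smallest one.

## 2. The Two Conjugate Problems

Factor $A_2=A'L$, where $L$ has $r$ independent rows. The optimal value of $\mathbf R(x)$ is a finite convex polyhedral function $\varphi(w)$ of $w=Lx\in R^r$. For a level $\alpha$ such that $D_\alpha=\{u\in D:c^Tu\le\alpha\}$ is nonempty, put

$$\psi(w)=\min\{d_2^Ty:(x,y)\in D_\alpha,\ Lx=w\}.$$

Then $\psi\ge\varphi$, and the optimal value of (**P**) exceeds $\alpha$ if and only if $\varphi<\psi$ everywhere.

Call $(\varphi,\psi)$ a *pair* if both functions are convex polyhedral, $\varphi$ is finite, $\operatorname{dom}\psi$ is nonempty and compact, and $\varphi<\psi$. With

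$$\varphi^*(t)=\sup_w\{t^Tw-\varphi(w)\},$$

the *conjugate* $(\psi^*,\varphi^*)$ is again a pair, and conjugating twice returns the original. This is Toland's duality [13]. We call $(\varphi,\psi)$ the *primal pair* of (**P**) at level $\alpha$, and $(\psi^*,\varphi^*)$ its *polar pair*.

A *simplex* may have vertices at infinity. It is the section $t_0=1$ of a cone in $R^r\times\{t_0\ge0\}$ with $r+1$ independent generators. A polyhedron $S$ is *fathomed* for $(\varphi,\psi)$ if there is an affine function $\ell$ with

$$\varphi<\ell\le\psi\quad\text{on }S. \tag{1}$$

For a bounded simplex this is the usual deletion test [9]: interpolate $\varphi$ at the vertices, and check by linear programming that the interpolant stays strictly below $\psi$.

We use two kinds of proof that $\varphi<\psi$.

- A *covering* is a finite family of fathomed simplices whose union contains $\operatorname{dom}\psi$.
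- A *tree with branching $b$* is a finite rooted tree of simplices. The root contains $\operatorname{dom}\psi$, each inner node is contained in the union of its at most $b$ children, and the leaves are fathomed.

A tree is *radial* if each node is split as in [16]: a point of its cone is selected and replaces, in turn, each generator needed to represent it. Radial trees have branching $r+1$.

We now relate the polar pair to the method of [16]. Move the origin to an optimal vertex of $\min\{c^Tu:u\in D\}$, assumed infeasible for (**P**). This does not affect which polar sets are fathomed. Put

$$C=\{u:\varphi(Lx)\le d_2^Ty\},\qquad f(v)=\inf\{c^Tu:u\in D,\ \langle v,u\rangle\ge1\}.$$

The method minimizes $f$ over the polar $C^*$, whose points have the form $v=(L^Tt,-t_0d_2)$ with $t_0\ge0$. If the nonzero rows of $A_2$ are independent and are taken as $L$, its initial cone $K^*$ is $\{(t,t_0)\ge0\}$.

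PROPOSITION 1. *Let $\alpha\ge0$ be below the optimal value, and let $M$ be a cone as above with section $S$. Then $S$ is fathomed for the polar pair if and only if there are nonzero points $v^0,\dots,v^r$, one on each edge of $M$, such that*

$$C^*\cap M\subset[0,v^0,\dots,v^r],\qquad \min_i f(v^i)>\alpha. \tag{2}$$

*Proof.* Let $\rho$ and $\sigma$ be the support functions of $C$ and $D_\alpha$. On $t_0=1$ they equal $\varphi^*$ and $\psi^*$. Moreover $\sigma\ge0$, $\rho(v)>0$ for $v\ne0$, and $f(v)>\alpha$ if and only if $\sigma(v)<1$. If $\ell$ is linear with $\ell(v^i)=1$, then (2) therefore says that $\sigma<\ell\le\rho$ on $M\setminus\{0\}$. Restricting to $t_0=1$ shows that $S$ is fathomed.

Conversely, let $\psi^*<\ell\le\varphi^*$ on $S$, and extend $\ell$ linearly. By polyhedrality, $\ell-\psi^*\ge\gamma>0$ on $S$. Let $e$ be linear and positive on $M\setminus\{0\}$, and put $\ell'=\ell-\gamma t_0+\epsilon e$. Then $\sigma<\ell'$ on $M\setminus\{0\}$. For small $\epsilon>0$ also $\ell'\le\rho$ on $M$, since $\rho$ is finite only on the cone over the compact set $\operatorname{dom}\varphi^*$. Choose $v^i$ with $\ell'(v^i)=1$. □

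The bounding operation of [16], in its version without points at infinity, verifies (2) for a particular choice of the $v^i$. Hence every terminating run gives a radial tree for the polar pair, at each level $\alpha\ge0$ below the optimum. Lower bounds for coverings thus apply to that algorithm under any subdivision rule.

## 3. Basic Properties of Coverings

We use three known facts.

**(F1)** Given $n$ affine functions on $R^r$ and $m\ge2$, one can select $O(m\log m)$ of them so that, at every point, at most $n/m$ of the given functions exceed the maximum of the selected ones [8].

**(F2)** Among $n$ points of $R^e$, the number of subsets of size at most $\Delta$ that are cut off by an open halfspace is $O(n^{\lfloor e/2\rfloor}\Delta^{\lceil e/2\rceil})$ [5]. General position is not needed, since a small perturbation preserves these subsets.

**(F3)** The boundary of a polytope with $m$ facets in $R^{r+1}$ has a triangulation with $O(m^{\lceil r/2\rceil})$ simplices. This is a standard consequence of the upper bound theorem [10].

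Throughout, $X$ is a polytope with $O(1)$ facets that contains $\operatorname{dom}\psi$.

LEMMA 1. *If $S$ is fathomed, there is an affine function $h$ with $\varphi<h$ on $S\cap X$ and $h<\psi$ on $R^r$.*

*Proof.* Lower the function $\ell$ of (1) slightly, so that $\varphi<\ell<\psi$ on $S\cap X$. Write $S=\{w:s_i(w)\ge0\ \forall i\}$ with $s_i$ affine. Linear programming duality gives $\mu_i\ge0$ such that $\ell+\sum\mu_is_i<\psi$ on $\operatorname{dom}\psi$. Take $h=\ell+\sum\mu_is_i$. □

We call $h$ a *label* of $S$. The slopes of the labels will be the vertices of the conjugate covering. This exchange of the two sides of a relation is in the spirit of Dowker's theorem [6].

PROPOSITION 2. *Let finitely many closed sets $U_j\subset X$ cover $X$. Let $h_j$ be affine functions with $h_j<\psi$ on $R^r$ and $\varphi\le h_j$ on $U_j$. Suppose there are $n$ index sets $I$ with $1\le|I|\le r+1$ and $\bigcap_{j\in I}U_j\neq\emptyset$. Then the conjugate pair has a covering of size $O(n)$.*

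*Proof.* Let $t_j$ be the slope of $h_j$, and let $\mathcal N(w)$ be the normal cone of $X$ at $w$. For $I$ as above and $w\in\bigcap_{j\in I}U_j$, consider

$$T=\operatorname{conv}\{t_j:j\in I\}+\mathcal N(w).$$

There are $O(n)$ different sets $T$, each with $O(1)$ generators.

Each $T$ is fathomed for the conjugate pair. Indeed, let $t=\sum\mu_jt_j+\nu\in T$ and $\bar h=\sum\mu_jh_j$. For $w'\in\operatorname{dom}\psi$,

$$t^Tw'-\psi(w')<t^Tw'-\bar h(w')=t^Tw-\bar h(w)+\nu^T(w'-w)\le t^Tw-\varphi(w).$$

The supremum defining $\psi^*$ is attained, so $\psi^*(t)<t^Tw-\varphi(w)\le\varphi^*(t)$.

The sets $T$ also cover $R^r$. The map $F(w)=\operatorname{conv}\{t_j:w\in U_j\}$ is upper semicontinuous. Given $t$, apply Kakutani's theorem to

$$(w,\tau)\mapsto\{\operatorname{proj}_X(w+t-\tau)\}\times F(w).$$

A fixed point satisfies $t-\tau\in\mathcal N(w)$ and $\tau\in F(w)$. By Carathéodory's theorem, $r+1$ slopes suffice to represent $\tau$.

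Finally, intersect each $T$ with a box containing $\operatorname{dom}\varphi^*$, discard the lower-dimensional intersections, and triangulate the others. □

PROPOSITION 3. *If a bounded simplex $X\supset\operatorname{dom}\psi$ has a face-to-face triangulation into $N$ fathomed simplices, then the conjugate pair has a covering of size $O(N)$.*

*Proof.* Give each face $F$ the label of a simplex containing it. Fix a small $\epsilon>0$. Let $U_F$ be the set of $w$ for which, for some $\theta\in[0,\epsilon]$, the barycentric coordinates are at least $\theta+\epsilon/(r+2)$ at the vertices of $F$ and at most $\theta$ at all other vertices.

A point has at most $r+1$ positive coordinates, so these closed sets cover $X$. For small $\epsilon$, the label of $F$ exceeds $\varphi$ on $U_F$. If $U_F$ meets $U_{F'}$, comparing the two thresholds shows that one face contains the other. There are $O(N)$ chains of faces, and Proposition 2 applies. □

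PROPOSITION 4. *If a pair has a covering of size $N$, then for every $\varepsilon>0$ the conjugate pair has a tree with $O(N^{\lceil r/2\rceil+\varepsilon})$ nodes. The branching and the constant depend only on $r$ and $\varepsilon$.*

*Proof.* Let $W$ be the set of the $O(N)$ vertices of the polytopes $S\cap X$, with $S$ in the covering. Put

$$\chi(t)=\max_{w\in W}\{t^Tw-\varphi(w)\}.$$

Clearly $\chi\le\varphi^*$. By (1), each $w\in\operatorname{dom}\psi$ is a convex combination $\sum\mu_iw_i$ of points of $W$ with $\psi(w)>\sum\mu_i\varphi(w_i)$. Hence $\psi^*<\chi$. So a simplex on which a single piece of $\chi$ is maximal is fathomed.

Now use Clarkson's recursion [4], starting from a bounded simplex containing $\operatorname{dom}\varphi^*$. Suppose a list of $n$ pieces determines $\chi$ on the current simplex. Select pieces by (F1), and triangulate the linearity regions of their maximum by (F3). This gives $O((m\log m)^{\lceil r/2\rceil})$ children.

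In each child, retain the maximal selected piece and the pieces exceeding it at some vertex. There are at most $1+(r+1)n/m$ of them. When $n\le m$, select all pieces and stop. A sufficiently large constant $m$ gives the bound. □

## 4. Transferring a Tree

THEOREM 1. *Let $k=\lceil r/3\rceil$ and $\varepsilon>0$. If a pair has a tree with $N$ nodes and branching $b$, then the conjugate pair has a covering of size $O(N^{k+\varepsilon})$. The constant depends only on $r$, $b$ and $\varepsilon$.*

We first outline the proof. We shall construct sets $U_j$ for Proposition 2. Where at most $k$ subtrees meet, their leaves can be combined in about $N^k$ ways. Where more than $k$ meet, we are near a flat of dimension $r-k\le2k$. There we abandon the subdivision and use the largest label, and the maximum of $N$ labels on such a flat also has $O(N^k)$ faces.

The two constructions have to be joined without overlaying them, and we do this by introducing the labels gradually. Chazelle and Shouraboura [3] use a hierarchy for a similar purpose in three dimensions. The four steps are clustering, sampling, covering and counting.

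Fix an integer $H\ge1$ and put $\beta=\max\{2,\lceil N^{1/H}\rceil\}$. Constants may depend on $H$, but the exponent in $\beta^{O(1)}$ will depend on $r$ alone. Let $X$ be the intersection of the root with a large box. Give each leaf $j$ a label $h_j$, and perturb the constant terms so that no $r+2$ labels have the same value at a point.

For each node $j$ other than the root, move the facet hyperplanes of its simplex slightly outward, obtaining $S_j'$. For the root put $S'_j=R^r$. Working from the leaves upward and using compactness, we can ensure that:

1. $\varphi<h_j$ on $S_j'\cap X$ for every leaf $j$;
2. for every inner node $j$, the sets $S'_{j'}$ of its children cover $S_j'\cap X$;
3. any displaced hyperplanes with a common point have linearly independent normals.

The first two conditions hold on an open set of displacements, and the third holds generically.

### 4.1. CLUSTERING

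We partition the nodes into connected *clusters* on levels $0,\dots,H$, as in [7]. The only cluster of level $0$ is the whole tree. A cluster of level $i$ has at most $\beta^{H-i}$ nodes, and each cluster of level $i-1$ is divided into at most $1+b\beta$ *subclusters* of level $i$.

To divide a cluster, put $s=\beta^{H-i}$. While more than $s$ nodes remain, take a deepest node whose remaining subtree has more than $s$ nodes, and detach the largest subtree of one of its children. The detached part has between $s/b$ and $s$ nodes, which gives the stated count. Clusters on different levels are regarded as distinct.

Each $w\in X$ follows a *path* through the clusters. In a cluster $\Gamma$, inspect the subclusters in a fixed order of nonincreasing depth of their top nodes. Enter the first one whose top node $j$ satisfies $w\in S_j'$. The last subcluster contains the top node of $\Gamma$ and is entered without a test.

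By induction, on entering $\Gamma$ we have $w\in S'_j$ for its top node $j$, and $w\notin S'_{j'}$ for every $j'\notin\Gamma$ whose parent lies in $\Gamma$. By condition 2, the path therefore ends at a leaf $j$ with $w\in S'_j$. By condition 1,

$$\max\{h_j(w):j\in\Gamma\text{ a leaf}\}>\varphi(w)\quad\text{for every }\Gamma\text{ on the path of }w. \tag{3}$$

Every node except the root is tested in exactly one cluster. We say that its displaced hyperplanes *belong* to that cluster. Thus $O(\beta)$ hyperplanes belong to each cluster.

Let $Z_\Gamma$ be the closure of the set of points whose path passes through $\Gamma$. For $\Gamma$ of level less than $H$, it is the union of the sets $Z_{\Gamma'}$ of its subclusters. We say that $\Gamma$ *touches* $y$ if $y\in Z_\Gamma$.

LEMMA 2. *If $m$ clusters of level $i$ touch $y$, then $y$ lies on $m-1$ hyperplanes with independent normals, each belonging to a cluster of level less than $i$ that touches $y$. In particular, $m\le r+1$.*

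*Proof.* Consider the subclusters of some $\Gamma$ that touch $y$. Let $j$ be the top node of any of them except the last in the inspection order. Then $y\in S'_j$, and $y$ is also a limit of points outside $S'_j$. So $y$ lies on a hyperplane of $j$.

The clusters of levels at most $i$ that touch $y$ form a tree with $m$ leaves. Each inner vertex supplies one hyperplane fewer than its number of children, for a total of $m-1$. Condition 3 gives independence. □

Let $Y_i$ be the set of points touched by more than $k$ clusters of level $i$. These sets are closed, and

$$\emptyset=Y_0\subset Y_1\subset\dots\subset Y_H.$$

### 4.2. SAMPLING

For each cluster $\Gamma$ we choose sets

$$\emptyset=R_0(\Gamma)\subset R_1(\Gamma)\subset\dots\subset R_H(\Gamma)=\{\text{leaves in }\Gamma\}$$

such that, for all $w$ and all $s\ge1$,

$$\Big|\Big\{j\in R_s(\Gamma):h_j(w)\ge\max_{j'\in R_{s-1}(\Gamma)}h_{j'}(w)\Big\}\Big|=O(\beta^2). \tag{4}$$

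Here the maximum over the empty set is $-\infty$.

Proceed downward in $s$, maintaining $|R_s|\le\beta^s$. Put $m=c_0\beta^{s-2}$, with a sufficiently small constant $c_0\le1$. If $m<2$, take $R_{s-1}=\emptyset$; in this case $|R_s|=O(\beta^2)$. Otherwise (F1) supplies $R_{s-1}$ of size at most $\beta^{s-1}$, whose maximum is exceeded by at most $\beta^2/c_0$ labels of $R_s$. Ties add at most $r+1$ labels.

### 4.3. COVERING

For sets of leaves $T\subset J$, let

$$F(J,T)=\{w\in X:h_j(w)\ge h_{j'}(w)\ \text{ for all }j\in T,\ j'\in J\setminus T\}.$$

The sets $F(J,T)$, $Z_\Gamma$ and $Y_i$ form a finite family of compact sets. By compactness, we can choose $\eta>0$ and then $0<\delta\le\eta$ with the following properties.

**(a)** Any members of this family that all lie within distance $(H+1)\eta$ of one point of $X$ have a common point.

**(b)** If $\operatorname{dist}(w,Z_\Gamma)\le\delta$ for more than $k$ clusters of level $i$, then $\operatorname{dist}(w,Y_i)<\eta$.

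Call $\Gamma$ *near* $w$ if $\operatorname{dist}(w,Z_\Gamma)\le\delta$. Write $[x]=\min\{1,\max\{0,x\}\}$, take the distance to the empty set to be $+\infty$, and define the continuous function

$$\lambda(w)=\sum_{i=1}^H\big[\operatorname{dist}(w,Y_i)/\eta-i\big].$$

The expression in brackets drops by at least one as $i$ increases by one. So the summands consist of ones, then at most one fractional value, then zeros. For $i=\lfloor\lambda(w)\rfloor$ it follows that

$$\operatorname{dist}(w,Y_i)\ge\eta,\qquad \operatorname{dist}(w,Y_{i+1})<(H+1)\eta\ \text{ if }i<H. \tag{5}$$

For a cluster $\Gamma$ of level $l$, put

$$\theta_\Gamma(w)=\big[2-2|\lambda(w)-l|\big]\cdot\big[1-\operatorname{dist}(w,Z_\Gamma)/\delta\big],\qquad s_\Gamma(w)=\lfloor H\theta_\Gamma(w)\rfloor,$$

and define

$$J(w)=\bigcup_\Gamma R_{s_\Gamma(w)}(\Gamma).$$

Call $\Gamma$ *active* at $w$ if $s_\Gamma(w)>0$. An active cluster is near $w$ and has level $\lfloor\lambda(w)\rfloor$ or $\lfloor\lambda(w)\rfloor+1$.

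Consider the cluster on the path of $w$ whose level is closest to $\lambda(w)$. It has $\theta_\Gamma(w)=1$, so all its leaves lie in $J(w)$. By (3),

$$\max_{j\in J(w)}h_j(w)>\varphi(w).$$

Let $U_j$ be the closure of the set of $w\in X$ at which $j$ belongs to $J(w)$ and attains this maximum. The sets $U_j$ cover $X$, and $\varphi\le h_j$ on $U_j$. They therefore satisfy the hypotheses of Proposition 2.

### 4.4. COUNTING

Fix $w\in X$. Put $I(w)=\{j:w\in U_j\}$, $J=J(w)$ and $i=\lfloor\lambda(w)\rfloor$. We must count the subsets of size at most $r+1$ of all the sets $I(w)$.

For $w'$ sufficiently close to $w$, every cluster satisfies

$$s_\Gamma(w)-1\le s_\Gamma(w')\le s_\Gamma(w).$$

Hence $J^-\subset J(w')\subset J$, where $J^-$ is the union of the sets $R_{s_\Gamma(w)-1}(\Gamma)$ over the clusters active at $w$. Passing to the limit gives

$$I(w)\subset T:=\Big\{j\in J:h_j(w)\ge\max_{j'\in J^-}h_{j'}(w)\Big\}.$$

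Note that $w\in F(J,T)$.

By (5) and (b), at most $k$ clusters of level $i$ are near $w$. The same is true on all smaller levels, because a near cluster of level less than $H$ has a near subcluster. If $i=H$, then $J$ consists of at most $k$ leaves. This case contributes $O(N^k)$ subsets.

Suppose now that $i<H$. By (5) and (a), there is a point

$$y\in F(J,T)\cap Y_{i+1}$$

that is touched by every cluster near $w$. Lemma 2 shows that at most $2(r+1)$ clusters are active. Together with (4), this gives

$$|J|=O(\beta^{H-i}),\qquad |T|=O(\beta^2). \tag{6}$$

Let $l\le i+1$ be the smallest level with $y\in Y_l$. Let $\Sigma$ consist of the clusters of level less than $l$ that touch $y$, and the clusters of levels $l,\dots,i$ that are near $w$.

The family $\Sigma$ has at most $k$ members on each level. Since near clusters touch $y$, it is closed under taking parents and includes every near cluster of level $i$. By Lemma 2, $y$ lies on a flat $E$ of dimension $r-k$, defined by $k$ hyperplanes belonging to members of $\Sigma$.

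For fixed $i$, we count the possibilities in three stages.

*The family $\Sigma$.* On each of $i$ levels we choose at most $k$ clusters among $O(\beta)$ subclusters of those already chosen. This gives $O(\beta^{ki})$ possibilities.

*The flat $E$ and the set $J$.* Given $\Sigma$, there are $O(\beta^k)$ choices for $E$. Each of the at most $2(r+1)$ active clusters is a level-$i$ member of $\Sigma$ or a subcluster of one, and has an index $s_\Gamma\le H$. Thus there are $O(\beta^{O(1)})$ choices for $(E,J)$.

*The subset of $J$.* Let

$$T'=\Big\{j\in J:h_j(y)\ge\min_{j'\in T}h_{j'}(y)\Big\}.$$

Since $y\in F(J,T)$, this set consists of $T$ and at most $r$ tied labels. Regard the restrictions to $E$ of the labels in $J$ as points of $R^{r-k+1}$. Evaluation at $y$ is a linear functional on this space, so $T'$ is cut off by an open halfspace.

Since $r\le3k$, we have $\lfloor(r-k+1)/2\rfloor\le k$. By (F2) and (6), there are $O(\beta^{k(H-i)+O(1)})$ possibilities for $T'$. Each has $O(\beta^{2(r+1)})$ subsets of size at most $r+1$.

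Multiplying these bounds and summing over $i$, we obtain

$$O\big(\beta^{kH+O(1)}\big)=O\big(N^{k+O(1)/H}\big)$$

subsets. Choose $H$ large enough and apply Proposition 2. This proves Theorem 1. □

## 5. An Example Attaining the Exponent

THEOREM 2. *Fix $r\ge1$ and let $k=\lceil r/3\rceil$. For every $n\ge1$ there are two feasible programs* (**P**) *of rank $r$, with encoding length polynomial in $n$ and positive optimal value, such that the following holds at level $\alpha=0$.*

(i) *For the first, the primal pair has a radial tree with $O(n)$ nodes, while every covering for the polar pair has size $\Omega(n^k)$.*

(ii) *For the second, the polar pair has a radial tree with $O(n)$ nodes rooted at $K^*$, while every covering for the primal pair has size $\Omega(n^k)$.*

*Proof.* We construct one pair, and then realize both it and its conjugate by two-level programs.

*The pair.* The coordinates of $w$ are

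$$\xi_2,\dots,\xi_k,\qquad \eta_1,\dots,\eta_k,\qquad z_2,\dots,z_k,$$

together with $r-(3k-2)$ idle coordinates. Put $G=4k\cdot64^n$, $\xi_1=1$ and $z_1=z_{k+1}=G$. Define

$$\zeta_i=z_{i+1}-z_i,\qquad \gamma_s(\xi,\eta)=4^s\xi+4^{-s}\eta,\qquad \gamma=\min_{0\le s\le n}\gamma_s .$$

Then $\sum_i\zeta_i=0$, and $\gamma(\xi,\eta)\ge2\sqrt{\xi\eta}$ for $\xi,\eta\ge0$. Let

$$\varphi(w)=-1-\sum_{i=1}^k\gamma(\xi_i,\eta_i),$$

$$\psi(w)=\max_{1\le i\le k}\{\zeta_i-\gamma(\xi_i,\eta_i)\}\quad\text{for }w\in[0,2G]^r,$$

with $\psi=+\infty$ elsewhere. Both functions are convex polyhedral. The following tree shows that $\varphi<\psi$.

*A small tree.* The root is $R^r_+$, with $\xi_1$ as the homogenizing coordinate. If $k>1$, split it at the point with $z_2=\dots=z_k=G$ and all other coordinates of $w$ zero. In the $i$-th child, $z_i$ is the least of $z_1,\dots,z_k$, so $\zeta_i\ge0$.

We cut this child successively by the hyperplanes

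$$\eta_i=4\cdot16^s\xi_i,\qquad s=0,\dots,n-1.$$

They separate the regions on which $\gamma(\xi_i,\eta_i)$ is linear. At each stage, the unit vector of $\eta_i$ is the only generator of the remaining cone on the positive side of the next hyperplane.

Split, one at a time, the edges joining this generator to generators on the negative side, at their intersections with the hyperplane. Each split detaches a cone on the nonpositive side. After at most $r$ splits, all other generators of the remaining cone lie on the hyperplane, and we go on to the next value of $s$. The resulting radial tree has $O(n)$ nodes.

On each leaf, $\zeta_i\ge0$ and $\gamma(\xi_i,\eta_i)=\gamma_s(\xi_i,\eta_i)$ for some $i$ and $s$. The function $\ell=\zeta_i-\gamma_s(\xi_i,\eta_i)$ satisfies (1), because $\gamma\ge0$ on the orthant.

*The conjugate has no small covering.* For $\mathbf s\in\{0,\dots,n\}^k$ put

$$\Lambda_{\mathbf s}=1+\sum_i\gamma_{s_i}(\xi_i,\eta_i),$$

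and let $t^{\mathbf s}$ be the slope of $-\Lambda_{\mathbf s}$. Since $-\Lambda_{\mathbf s}\le\varphi$, we have

$$\varphi^*(t^{\mathbf s})-(t^{\mathbf s})^Tw\le\Lambda_{\mathbf s}(w)\quad\text{for all }w. \tag{7}$$

In particular, all these slopes must be covered. We show that one fathomed simplex $T$ contains $t^{\mathbf s}$ for only $O(1)$ indices $\mathbf s$.

Let $\psi^*<\ell\le\varphi^*$ on $T$. Intersect $T$ with a box containing all the $t^{\mathbf s}$, and with the subspace on which the $z$-components and idle components vanish. The resulting polytope $T_0$ has $O(1)$ vertices and contains every $t^{\mathbf s}$ lying in $T$.

For a vertex $\tau$ of $T_0$, put $p_\tau(w)=\ell(\tau)-\tau^Tw$. This function depends only on $(\xi,\eta)$, and $p_\tau\ge-\psi$.

Suppose that all $\xi_i,\eta_i$ lie in $[0,64^n]$. Choose $z$ so that $\zeta_i=\gamma(\xi_i,\eta_i)-\bar\gamma$, where $\bar\gamma$ is the mean of the $k$ values $\gamma(\xi_i,\eta_i)$. Then $\sum|\zeta_i|\le G$, so $z$ lies in the allowed box, and $-\psi=\bar\gamma$. Consequently,

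$$p_\tau\ge\frac2k\sqrt{\xi_i\eta_i}\qquad(i=1,\dots,k). \tag{8}$$

Put $m_1=1$ and $m_i=4^n$ for $i\ge2$. Let $w(i,s)$ be the point with $(\xi_i,\eta_i)=m_i(1,16^s)$ and all other coordinates zero; as always, $\xi_1=1$. Direct substitution gives

$$\Lambda_{\mathbf s}(w(i,s_i))\le4m_i4^{s_i}.$$

If $t^{\mathbf s}\in T_0$, then by (7) some convex combination of the functions $p_\tau$ is at most $\Lambda_{\mathbf s}$. Hence for each $i$ there is a vertex $\tau$ for which $s=s_i$ satisfies

$$p_\tau(w(i,s))\le4m_i4^s. \tag{9}$$

Fix $\tau$ and $i$, and suppose that (9) holds for two values $s<s'$. Consider the point

$$(1-\theta)\,w(i,s)+\theta\,w(i,s'),\qquad\theta=4^{s-s'}.$$

At this point $p_\tau\le8m_i4^s$, while $\xi_i=m_i$ and $\eta_i\ge m_i4^{s+s'}$. Inequality (8) gives $2^{s'-s}\le4k$.

Thus each vertex satisfies (9) for at most $1+\log_2(4k)$ values of $s$. Each coordinate $s_i$ therefore has $O(1)$ possible values, and $T$ accounts for $O(1)$ of the $(n+1)^k$ indices.

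*Realization.* Let $(\Phi,\Psi)$ be a pair with $\Phi$ nondecreasing in each coordinate and $\operatorname{dom}\Psi\subset R^r_+$. Consider the follower

$$\min\{y_0:x\le y,\ \Phi(y)\le y_0\},$$

where each free variable is written as a difference of two nonnegative ones. Its value is $\Phi(x)$. The nonzero rows of $A_2$ are the $r$ unit vectors, so the section of $K^*$ is $R^r_+$.

The leader has one further variable $x_0\ge0$ and solves

$$\min\ x_0\quad\text{s.t.}\quad x\in\operatorname{dom}\Psi,\quad y_0+x_0\ge\Psi(x),$$

with sufficiently large upper bounds on all variables. The optimal value is $\min(\Psi-\Phi)>0$, and the primal pair at level $0$ is $(\Phi,\Psi)$.

Adding a common linear function to a pair preserves its fathomed sets and translates those of its conjugate. For (i), add one that makes $\varphi$ nondecreasing, and use the resulting pair.

For (ii), use $(\psi^*,\varphi^*)$. Its first function is nondecreasing because $\operatorname{dom}\psi\subset R^r_+$. Translate the argument so that $\operatorname{dom}\varphi^*\subset R^r_+$. This only adds a linear function to $\varphi$ and $\psi$, so the small tree remains valid.

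For fixed $r$, the four functions have explicit polyhedral descriptions of length polynomial in $n$. □

COROLLARY 1. *For the first program of Theorem 2, every terminating run of the algorithm of* [16], *in its version without points at infinity, generates $\Omega(n^{\lceil r/3\rceil})$ cones, whatever the subdivision rule. For its primal pair, every face-to-face triangulation of a bounded simplex containing the domain into fathomed simplices has size $\Omega(n^{\lceil r/3\rceil})$, although a radial tree with $O(n)$ nodes exists.*

*Proof.* The first statement follows from Proposition 1 and Theorem 2(i). The second follows from Proposition 3 and Theorem 2(i). □

REMARKS. (i) Up to rank three, every tree with bounded branching has a conjugate covering of size $O(N^{1+\varepsilon})$. Rank four is the first at which passing to the other space can reduce a quadratic number of simplices to a linear one. By Proposition 3, such a gain requires subdivisions that are not face-to-face.

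(ii) Theorem 1 produces a covering, which need not form a tree with bounded branching. If trees are required in both spaces, Theorem 2 and Proposition 4 place the exponent between $\lceil r/3\rceil$ and $\lceil r/2\rceil$, with branching allowed to depend on $\varepsilon$. These values agree for $r=1,2,4$. The other cases remain open.
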